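\documentclass[11pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,booktabs,enumitem,natbib,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\renewcommand{\Pr}{\mathsf{P}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\K}{\mathsf{K}}

\begin{document}

\title[Daily Activity Patterns with Missed Visits]{A Sharp Sampling Threshold for Estimating Daily Activity Patterns When GPS Records Miss Visits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the polygon-network model of human mobility, a day is summarized by its action vector, the ordered list of the places and road segments visited. Reading this list from GPS data requires a record in every visit. We determine how often a device must record for the distribution of action vectors to be estimable without this requirement. We assume independent and identically distributed days, correctly labeled records, a known minimum visit duration, and days made of a bounded number of legs within which no place or segment is repeated. Dwell times are otherwise arbitrary. Suppose that the recording times form a Poisson process, independent of the movement, with a known mean number $\mu$ of records per minimum visit duration. In the worst case over maps and day lengths, the minimax error for the probability of an action vector from $n$ days is then $n^{-\beta}$, up to a factor of order $\sqrt{\log n}$, where $\beta=\frac12\min\{1,e^{\mu}/(1+\mu)-1\}$. The parametric rate holds if and only if $\mu\ge1.678\ldots$. All frequent patterns can be found from a number of days that is logarithmic in the size of the map. Over all mixing sampling designs the critical frequency is $1/2$, and random duty cycling approaches it. Evenly spaced records can fail to identify the distribution at every frequency below $1$.
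\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

This article studies the estimation of daily activity patterns, that is, of the sequences of places and routes that people follow and the frequencies with which they follow them. Time geography describes a day as such a sequence \citep{hagerstrand}. Mobility motifs and activity-based travel models are built from these sequences, and are now commonly inferred from phone data \citep{schneider,jiang}. Phones record intermittently, so some visits leave no trace. A missed visit changes a time budget only by its own duration, but it turns one sequence into a different one.

\citet{wcd} represent a day by an \emph{action vector}, the ordered list of the GIS polygons and road segments visited, together with its dwell times. Their map-augmented simple movement model (map-SMM) treats the action vector as random. They estimate it one day at a time by merging consecutive records with the same label, and then cluster the days. With correct labels, this returns the true vector exactly when every visit contains a record. That condition is the \emph{detectability} assumption under which they analyze time use. Their later treatment \citep{wcd2} uses action vectors descriptively. Detectability is very demanding under irregular sampling. With Poisson recording times, the frequency that it requires grows without bound with the number of short visits, and a single trip can cross dozens of road segments.

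The damage caused by sparse sampling is well documented. \citet{gallotti} show, in an alternating renewal model of moves and rests, that reading each observed displacement as a trip gets a large share of trips wrong. \citet{zhao} measure the effect of the sampling interval on common mobility indicators. Corrections for unobserved transitions typically rest on a dynamic model, most often a Markov model \citep{kl,barsotti}. Daily routines have long memory and irregular timing, so a correction that needs no such model is desirable.

In this paper we show that detectability can be replaced by a sampling frequency that depends neither on the map nor on the length of the routes, and we find the critical frequency. We assume that days are independent and identically distributed, that records are correctly labeled, and that every visit lasts at least one unit of time. We also assume that each day splits into a bounded number of legs without repeated entities. The relevant feature of a sampling design is its \emph{coverage} $q$, the fraction of time that lies in gaps of length at most one between records. For Poisson sampling at a known rate, the worst-case minimax error for the probability of a pattern has exponent
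\begin{equation}\label{eq:beta}
\beta(q)=\frac12\min\Bigl\{1,\frac{q}{1-q}\Bigr\}.
\end{equation}
The parametric rate is therefore available exactly when at least half of the time is covered. This takes $1.678\ldots$ records per unit of time. At that frequency, a day with fifty visits of unit length satisfies detectability with probability below $10^{-4}$.

The closest mathematical work is on lossy population recovery, in which the coordinates of a random binary vector are erased independently with a known probability \citep{drwy,ms}. The exponent \eqref{eq:beta} and its elbow at $1/2$ were established for that model by \citet{psw}; see also \citet{dos}. We borrow from this literature the signed weights, the complex-analytic view of the bias and of the lower bound, and the prefix search. The Poisson smoothing of the weights comes from \citet{osw}.

Those results do not apply directly to action vectors. A missed visit leaves no mark, the days are not aligned, and the probability of missing a visit depends on its unknown duration. Unmarked losses alone can make population recovery much harder \citep{ban}. Moreover, neighboring transitions are detected by the same records, with a dependence governed by their unknown spacing. Our main new tool is a randomized scan that discards records after each detection. We prove that, whatever the dwell times are, its count has the two properties of a binomial count that the estimator needs.

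The rest of the article proceeds as follows. Section~\ref{sec:data} describes the data. Section~\ref{sec:framework} presents the model, the estimator and the minimax rate. Section~\ref{sec:smm} recovers all frequent patterns at once, and shows that the bound on the number of legs cannot be dropped. Section~\ref{sec:design} compares sampling designs, and Section~\ref{sec:conclusion} concludes. The proofs are in the Supplementary Material.

\section{GPS data}\label{sec:data}

A \emph{map} is a finite set $\mathcal E$ of entities, which are polygons and road segments, with an adjacency relation. The unit of time is a known lower bound on the duration of a visit, and a day is the interval $[0,T]$ with $T\ge1$. We write $S_i(t)\in\mathcal E$ for the entity occupied at time $t$ of day $i$.

A \emph{sampling design} is a stationary simple point process $\Pi$ on $\mathbb R$ with a known law and a finite intensity $\mu$. Its points are called \emph{fixes}. The data are
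\[
\bigl\{(t,S_i(t)):t\in\Pi_i\cap[0,T]\bigr\},\qquad i=1,\dots,n,
\]
where the $\Pi_i$ are independent copies of $\Pi$, independent of the trajectories. Each fix carries its true label. We thus set aside the misclassification error of \citet{wcd} and isolate the effect of missed visits.

The \emph{coverage} $q$ is the probability that the gap between fixes that contains the origin has length at most $1$. This event requires a fix in $[0,1]$, so $q\le\mu$. For the Poisson design,
\begin{equation}\label{eq:q}
q=1-(1+\mu)e^{-\mu},\qquad \frac{q}{1-q}=\frac{e^\mu}{1+\mu}-1 .
\end{equation}
Here $q\ge1/2$ if and only if $\mu\ge\mu_*$, where $\mu_*=1.678\ldots$ is the positive root of $e^\mu=2(1+\mu)$.

\section{The modeling framework}\label{sec:framework}

\subsection{Latent trajectories and action vectors}

A trajectory is a right-continuous step function $S:[0,T]\to\mathcal E$ that moves between adjacent entities. Its jump times are called \emph{crossings}, and the maximal intervals on which it is constant are called \emph{visits}. The action vector $B(S)$ lists the entities of the successive visits. A \emph{leg} is a block of consecutive entries in which no entity appears twice.

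\begin{assumption}\label{ass}
The trajectories $S_1,\dots,S_n$ are independent with a common law $P$, under which the following hold almost surely.
\begin{enumerate}[label=\textnormal{(\arabic*)}]
\item \textbf{Minimum duration.} Every visit has length at least $1$.
\item \textbf{Bounded number of legs.} The vector $B(S)$ can be cut into at most $b$ legs.
\end{enumerate}
\end{assumption}

A commute to work and back, followed by a walk to a park and back, has four legs, however many segments these trips use. Assumption~\ref{ass} does not limit the number of patterns. It also allows any dependence among the dwell times, and between them and the pattern.

For a vector $w$ and an entity $e$, the targets are
\[
p(w)=\Pr\{B(S)=w\},\qquad
p_e(w)=\E\Bigl[\one\{B(S)=w\}\,\frac1T\int_0^T\one\{S(t)=e\}\,dt\Bigr].
\]
The ratios $p_e(w)/p(w)$ are the time-use proportions that define the activity space of pattern $w$. For a given design and a given $b\ge1$, let
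\[
R_n(\mathcal E,T,w)=\inf_{\widehat p}\sup_P\bigl\{\E(\widehat p-p(w))^2\bigr\}^{1/2},
\qquad R_n=\sup_{\mathcal E,T,w}R_n(\mathcal E,T,w),
\]
where $P$ ranges over the laws in Assumption~\ref{ass}. Estimators may be randomized. Averaging over the randomization never increases this risk.

\subsection{Estimation of pattern probabilities}\label{sec:estimation}

Consider the Poisson design. Fix $w=(w_1,\dots,w_r)$ and cut it into $d\le b$ legs.

\medskip\noindent\textbf{Frames and deviations.}
Suppose that $S(0)=w_1$ and $S(T)=w_r$. A \emph{frame} is a sequence $\sigma$ of crossings $\sigma_1<\dots<\sigma_{d-1}$ such that $\sigma_l$ leads from the last entity of leg $l$ to the first entity of leg $l+1$. For $d=1$ it is the empty sequence. If $S(0)\ne w_1$ or $S(T)\ne w_r$, there are no frames. Each entity is visited at most $b$ times, so there are at most $b^{d-1}$ frames.

Put $\sigma_0=0$ and $\sigma_d=T$. A crossing in $(\sigma_{l-1},\sigma_l)$ is a \emph{deviation} unless it leads from an entity of leg $l$ to its successor in that leg. Let $\Gamma(\sigma)$ be the set of deviations. The entities of a leg are distinct, so a walk from its first entity to its last without deviations is the leg itself. Hence a frame without deviations exists if and only if $B(S)=w$, and it is then unique:
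\begin{equation}\label{eq:frame}
\one\{B(S)=w\}=\sum_{\sigma}\one\{\Gamma(\sigma)=\emptyset\}.
\end{equation}

\medskip\noindent\textbf{The scan.}
Let $x=\mu/(e^\mu-1)$ and
\begin{equation}\label{eq:Sigma}
\Sigma(v)=\frac{1-x}{1+\mu}\Bigl\{e^{xv}+\frac{\mu}{x}(e^{xv}-1)\Bigr\},\qquad 0\le v\le1 .
\end{equation}
This function is positive and increasing, and $\Sigma(1)\le(1-x)e^x\le1$. Given a set of fixes and a set $\Gamma$ of crossings, start with $Y=0$. As long as there are consecutive fixes $s<t$ with $t-s\le1$ and $(s,t]\cap\Gamma\ne\emptyset$, take the earliest such pair and do the following, with fresh randomness.
\begin{enumerate}[label=(S\arabic*)]
\item Increase $Y$ by one, and discard all fixes up to and including $s$.
\item Discard $t$ with probability $e^{-\mu(s+1-t)}$.
\item Draw $\xi\in[0,1]\cup\{\infty\}$ with $\Pr(\xi\le v)=\Sigma(v)$ for $v\in[0,1]$. Discard all fixes before $s+1-\xi$.
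\end{enumerate}
A detection makes it more likely that a fix is available for the next crossing. Steps (S2) and (S3) remove this advantage. After the first point of $\Gamma$, the remaining fixes have the same law whether or not that point was counted.

\begin{lemma}\label{lem:scan}
Let $\Gamma\subset[1,T-1]$ be a set whose points are at least $1$ apart. Let $Y$ be the output of the scan on a Poisson process of rate $\mu$, and put
\begin{equation}\label{eq:G}
G(\omega)=\E\Bigl(1-\frac{1-\omega}{q}\Bigr)^{Y},\qquad\omega\in\mathbb C .
\end{equation}
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item For every $\mu>0$, we have $G(0)=\one\{\Gamma=\emptyset\}$.
\item If $\mu\le\mu_*$, then $|G(\omega)|\le1$ whenever $|\omega|=1$.
\end{enumerate}
\end{lemma}

A binomial count with $V$ trials and success probability $q$ has $G(\omega)=\omega^V$. The count $Y$ is not binomial in general, but properties (i) and (ii) are all that we need.

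\medskip\noindent\textbf{The weights.}
If $q\ge1/2$, let $h_n(y)=(1-1/q)^y$. If $q<1/2$, let
\[
h_n(y)=\sum_{j=0}^y\binom yj\Bigl(-\frac1q\Bigr)^j\,\Pr\{\mathsf{Poi}(L)>j\},\qquad L=\frac{q}{1-q}\log n .
\]

\medskip\noindent\textbf{The estimator.}
A \emph{witness} of a frame $\sigma$ is a tuple of $2d$ distinct fixes $(t_0,s_1,t_1,\dots,s_{d-1},t_{d-1},s_d)$ with
\[
t_0<1,\qquad s_d>T-1,\qquad s_l<\sigma_l\le t_l\le s_l+1\quad(1\le l<d).
\]
For each witness on day $i$, run the scan with $\Gamma=\Gamma(\sigma)$ on the fixes that are not in the witness. Define
\begin{equation}\label{eq:est}
\widehat p(w)=\frac1n\sum_{i=1}^nZ_i,\qquad
Z_i=\frac{2^{d-1}}{\mu^{2d}}\sum_{\text{witnesses on day }i}h_n(Y).
\end{equation}
The estimator $\widehat p_e(w)$ is defined in the same way, except that each witness contains one more fix, with label $e$, and the sum is also divided by $\mu T$.

These quantities can be computed from the data. If $s<t$ are fixes with $t-s\le1$, then $(s,t]$ contains at most one crossing. It contains one exactly when the two labels differ, and the labels then show which entities it joins. That crossing lies alone in an identifiable gap between consecutive fixes of the full record. The data therefore also determine whether two such crossings coincide, and which comes first.

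\subsection{The minimax rate}

The lower bounds use a simple map $\mathcal E_k$. It has consecutive road segments $\ell_0,\dots,\ell_k$, and a polygon $a_i$ at the junction of $\ell_{i-1}$ and $\ell_i$ for each $i=1,\dots,k$. The pattern that stops at every polygon is $w^{(k)}=(\ell_0,a_1,\ell_1,\dots,a_k,\ell_k)$. It has a single leg.

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass} holds and that the design is Poisson with known rate $\mu>0$. Let $\beta=\frac12\min\{1,e^\mu/(1+\mu)-1\}$. There is a constant $C$, depending only on $\mu$ and $b$, such that the following hold for all $n\ge1$.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item For every map, day length, entity $e$ and vector $w$ with at most $b$ legs, the estimators $\widehat p(w)$ and $\widehat p_e(w)$ have root mean squared error at most $Cn^{-\beta}$. They are unbiased if $\mu\ge\mu_*$.
\item Let $T=3(k+1)$. For every $k\ge1$ we have $R_n(\mathcal E_k,T,w^{(k)})\ge C^{-1}n^{-1/2}$. If $\mu<\mu_*$ and $k\ge C\log^3(2n)$, then
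\[
R_n(\mathcal E_k,T,w^{(k)})\ge\frac{n^{-\beta}}{C\sqrt{\log(2n)}} .
\]
\end{enumerate}
In particular, $R_n=O(n^{-1/2})$ if and only if $\mu\ge\mu_*$.
\end{theorem}

Table~\ref{tab} shows how quickly the exponent falls below the threshold. At one fix per minimum visit duration, halving the worst-case error takes about $47$ times as many days, against $4$ times as many at $\mu_*$. This loss concerns patterns with many visits. It is not a statement about a fixed map as $n\to\infty$, although part (b) needs only polylogarithmically many stops.

\begin{table}[ht]
\centering
\begin{tabular}{@{}lccccc@{}}
\toprule
Fixes per minimum visit duration, $\mu$ & $0.5$ & $1$ & $1.25$ & $1.5$ & $\mu_*$\\ \midrule
Coverage $q$ & $0.090$ & $0.264$ & $0.355$ & $0.442$ & $0.5$\\
Minimax exponent $\beta$ & $0.050$ & $0.180$ & $0.276$ & $0.396$ & $0.5$\\ \bottomrule
\end{tabular}
\caption{Coverage and minimax exponent of the Poisson design.}\label{tab}
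\end{table}

For comparison, suppose that an individual follows $w^{(k)}$ every day, with stops of unit length. Merging equal consecutive labels returns $w^{(k)}$ with probability at most $(1-e^{-\mu})^k$. The empirical frequency of the merged vectors therefore has worst-case error $1$, for every $\mu$ and every $n$.

Theorem~\ref{thm:main}(a) also covers devices that record more often during travel. Suppose that, given $S$, the fixes are Poisson with a known intensity $\mu(t,S(t))\ge\mu$. Keeping each fix with probability $\mu/\mu(t,S(t))$ produces the design of the theorem.

\section{Learning the map-augmented simple movement model}\label{sec:smm}

The patterns of a map-SMM are not known in advance, and the number of candidates can be exponential in the size of the map. The frequent ones can nevertheless be found by extending prefixes one entity at a time.

\begin{theorem}\label{thm:all}
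In the setting of Theorem~\ref{thm:main}, let $\varepsilon,\alpha\in(0,1)$. There is a constant $C=C(\mu,b)$ such that, if
\[
n\ge C\varepsilon^{-1/\beta}\log\frac{2|\mathcal E|}{\alpha\varepsilon},
\]
then there are estimators $\widetilde p$ and $\widetilde p_e$ for which, with probability at least $1-\alpha$,
\[
\max_w|\widetilde p(w)-p(w)|\le\varepsilon,\qquad
\max_{w,e}|\widetilde p_e(w)-p_e(w)|\le\varepsilon .
\]
On the same event, the procedure examines only $O(b|\mathcal E|^2/\varepsilon)$ vectors.
\end{theorem}

Suppose, for example, that every pattern of the map-SMM has probability at least $p_{\min}$. Take $\varepsilon=p_{\min}/3$ and keep the vectors with $\widetilde p(w)>p_{\min}/2$. With probability at least $1-\alpha$, this gives the exact list of patterns, with every road segment in its correct place. It is not necessary that any single day be completely recorded.

The constants do not depend on the length of the legs. The next result shows that they must grow at least exponentially with the number of legs.

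\begin{proposition}\label{prop:legs}
Consider the Poisson design and a map with two adjacent entities. Let $k\ge1$, $b=k+1$ and $T=3k$. There is a vector $w$ such that $R_n(\mathcal E,T,w)\ge1/(4\sqrt k)$ whenever $n\le\frac12(1-e^{-\mu})^{-k}$.
\end{proposition}

\section{Analysis of sampling designs}\label{sec:design}

When the investigator controls the device, the Poisson design is one option among many. Call a design \emph{mixing} if, for every $k$, the joint law of the recentered configurations of fixes in the windows $[iD-1,iD+1]$, $i=1,\dots,k$, converges in total variation to the product of its marginals as $D\to\infty$. This excludes designs that lower their mean frequency by recording densely on some days and not at all on the others.

The \emph{random duty cycle} with parameters $q\in(0,1)$ and $\theta>0$ is defined as follows. A Poisson process of rate $\theta$ cuts time into blocks, and each block is active with probability $q$, independently of the others. In an active block, the device records at both endpoints and at unit steps from the left endpoint.

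\begin{theorem}\label{thm:design}
Suppose that Assumption~\ref{ass} holds, and let $\beta(q)$ be as in \eqref{eq:beta}.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item Let $0<q<1/2$. Every mixing design with coverage at most $q$, and in particular every mixing design with intensity at most $q$, has
\[
R_n\ge\frac{n^{-\beta(q)}}{C(q)\sqrt{\log(2n)}} .
\]
\item The random duty cycle is mixing, has intensity at most $q(1+2\theta)$, and has $R_n\le C(q,b)\,n^{-\beta(q)}$.
\item Let the fixes be evenly spaced, with spacing $1/\mu$ and a uniform random phase. If $\mu\ge1$, the data determine $B(S)$. If $\mu<1$, there is a day length for which $p(w^{(1)})$ is not identifiable on the map $\mathcal E_1$.
\end{enumerate}
\end{theorem}

The critical frequency for the parametric rate is thus $1.678\ldots$ for Poisson sampling, $1$ for evenly spaced sampling, and $1/2$ over all mixing designs. For a budget $\mu<1/2$, the supremum of the exponents attainable by mixing designs is $\mu/\{2(1-\mu)\}$. When the budget is too small to detect every visit, the fixes should be spent in randomly placed stretches of dense recording.

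\section{Conclusion and future research directions}\label{sec:conclusion}

With correctly labeled fixes, a minimum visit duration and a bounded number of legs, daily activity patterns can be estimated without detectability and without a model for the dwell times. Under Poisson sampling, the worst-case exponent is an explicit function of the fraction of time covered by short gaps, and the rate is parametric once this fraction reaches one half.

Several questions remain. Below the threshold, our bounds differ by a factor of order $\sqrt{\log n}$. Our constants grow quickly with $b$ and have not been optimized, so the results describe rates and do not prescribe a study length. We have also not treated misclassified fixes, or recording intensities that depend on the movement in an unknown way.

\pagebreak
\begin{center}
{\large\bf SUPPLEMENTARY MATERIAL}
\end{center}

\appendix

\section{Proof of Lemma \ref{lem:scan}}

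If $\Gamma=\emptyset$, then $G\equiv1$. Otherwise let $\tau_1<\dots<\tau_V$ be the points of $\Gamma$. Put $\tau_0=0$ and $\eta_j=\tau_{j+1}-\tau_j-1\ge0$. Since $\tau_V\le T-1$, we may extend the Poisson process to $(0,\infty)$ without changing $Y$. Define
\[
c=\frac{\mu}{1+\mu},\qquad g=\mu e^{-\mu}=c(1-q),\qquad
\kappa(y)=\frac{\mu(e^{-\mu y}-e^{-\mu})}{q}.
\]
The function $\kappa$ is a probability density on $[0,1]$, and we write $\langle f\rangle=\int_0^1\kappa(y)f(y)\,dy$.

\medskip\noindent\textbf{Step 1: a renewal identity.}
An exponential variable of rate $\mu$, conditioned to be at most $1$, has density $(\mu+x)e^{-\mu y}$ on $[0,1]$. Let $\bar F$ be its survival function and $H$ its renewal function, including the atom at $0$. On $[0,1]$, the $j$-fold convolution of the density is $(\mu+x)^jv^{j-1}e^{-\mu v}/(j-1)!$. Summing over $j\ge1$ and integrating gives
\[
H(v)=e^{xv}+\frac\mu x(e^{xv}-1),\qquad 0\le v\le1 .
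\]
Since $q=(1-x)(1-e^{-\mu})$, we have $\kappa=\mu\bar F/(1-x)$. Put $\psi_s(y)=\bar F(y)H(s-y)$ for $0\le y\le s\le1$. This function decreases in $y$, and
\begin{equation}\label{eq:psi}
\kappa(y)\Sigma(s-y)=c\,\psi_s(y),\qquad\int_0^s\psi_s(y)\,dy=s .
\end{equation}
The second identity is the integral of the renewal identity $\int_{[0,s]}\bar F(s-v)\,dH(v)=1$.

\medskip\noindent\textbf{Step 2: the state of the scan.}
Let $Y_j$ be the count after $\tau_1,\dots,\tau_j$ have been handled. We construct variables $D_j\in[0,1]$ such that, given $(Y_j,D_j)$, the remaining fixes after $\tau_j$ form a Poisson process of rate $\mu$ on $(\tau_j+D_j,\infty)$. This holds for $j=0$ with $Y_0=D_0=0$.

Assume it for $j$ and write $\tau=\tau_{j+1}$. Since $\tau-1\ge\tau_j$, fixes before $\tau_j$ cannot be used to count $\tau$. Since $\tau_j+D_j\le\tau$, the fixes after $\tau$ form a Poisson process independent of $(Y_j,D_j)$ and of the remaining fixes in $(\tau_j,\tau)$. If no fix remains in $(\tau-1,\tau)$, then $\tau$ is not counted and we set $D_{j+1}=0$. Otherwise let $\tau-y$ be the last such fix. Given $(Y_j,D_j)$, the variable $y$ has subdensity
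\[
\mu e^{-\mu y}\,\one\{D_j<1-(y-\eta_j)\},\qquad0<y<1 .
\]

Put $z=1-y$. With probability $e^{-\mu z}$ there is no fix in $[\tau,\tau+z]$. Then $\tau$ is not counted, and we set $D_{j+1}=z$. In the other case $\tau$ is counted. After (S2), the distance $t$ from $\tau$ to the first remaining fix has subdensity
\begin{multline*}
\mu e^{-\mu t}\bigl(1-e^{-\mu(z-t)}\bigr)\one\{t\le z\}
+\int_0^{\min(t,z)}\mu e^{-\mu v}e^{-\mu(z-v)}\mu e^{-\mu(t-v)}\,dv\\
=(1-e^{-\mu z})\,\mu e^{-\mu t},
\end{multline*}
and the later fixes are Poisson by the strong Markov property. So, given $y$ and the counts, the fixes left by (S2) form a Poisson process on $(\tau,\infty)$. After (S3), the claim holds with $D_{j+1}=(z-\xi)_+$.

\medskip\noindent\textbf{Step 3: a linear recursion.}
Let $\zeta=1-(1-\omega)/q$, and define
\[
M_j=\E\,\zeta^{Y_j},\qquad Q_j(s)=\E\bigl[\zeta^{Y_j}\one\{D_j>1-s\}\bigr],\quad s\le1 .
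\]
Then $Q_j(s)=0$ for $s\le0$, and $G(\omega)=M_V$. For a function $f_j$ indexed by $j$, write $\tilde f_j(y)=f_j(y-\eta_j)$. In Step 2, the factor $\mu e^{-\mu y}$ splits into $\mu e^{-\mu y}e^{-\mu z}=g$ for a miss and $q\kappa(y)$ for a count. Therefore, for $0\le s\le1$,
\begin{align*}
M_{j+1}&=M_j+(\zeta-1)q\,\langle M_j-\tilde Q_j\rangle,\\
Q_{j+1}(s)&=\int_0^s\bigl\{g+\zeta q\,\kappa(y)\Sigma(s-y)\bigr\}\bigl\{M_j-\tilde Q_j(y)\bigr\}\,dy .
\end{align*}
Since $\zeta q=\omega-(1-q)$, Eq.~\eqref{eq:psi} turns these into
\begin{equation}\label{eq:rec}
\begin{aligned}
M_{j+1}&=\omega M_j+(1-\omega)\langle\tilde Q_j\rangle,\\
Q_{j+1}(s)&=\omega csM_j-\int_0^s\bigl\{\omega c\psi_s+g(1-\psi_s)\bigr\}\tilde Q_j\,dy .
\end{aligned}
\end{equation}
From $M_0=1$ and $Q_0=0$ we get $M_1=\omega$ and $Q_1(s)=\omega cs$. Both vanish at $\omega=0$, and by linearity so do all later terms. This proves (i).

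For (ii), let $|\omega|=1$ with $\omega\ne1$; the case $\omega=1$ is trivial. Put $\delta=\bar\omega-1$, so that $2\operatorname{Re}\delta=-|\delta|^2$. Define
\[
Nf(s)=g\int_0^s(1-\psi_s)f\,dy,\qquad
W_\omega f(s)=c\int_0^s\psi_sf\,dy+\bar\omega Nf(s),
\]
so that $W_\omega=W_1+\delta N$. With $m_j=\bar\omega^jM_j$ and $r_j=\bar\omega^jQ_j$, Eq.~\eqref{eq:rec} reads
\begin{equation}\label{eq:rec2}
m_{j+1}=m_j+\delta\langle\tilde r_j\rangle,\qquad r_{j+1}(s)=cs\,m_j-W_\omega\tilde r_j(s).
\end{equation}

We compare this with the solution at $\omega=1$. That solution is $\rho_j(s)=\Pr(D_j>1-s)$, and it satisfies $\rho_{j+1}(s)=cs-W_1\tilde\rho_j(s)$. Define $u_j$ by $r_j=m_j\rho_j+\delta u_j$, and put $\alpha_j=\langle\tilde\rho_j\rangle$. Substitution in \eqref{eq:rec2} gives
\begin{align}
m_{j+1}&=(1+\delta\alpha_j)m_j+\delta^2\langle\tilde u_j\rangle,\label{eq:m}\\
u_{j+1}&=-\langle\tilde r_j\rangle\rho_{j+1}-m_jN\tilde\rho_j-W_\omega\tilde u_j .\label{eq:u}
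\end{align}
The factor $1+\delta\alpha_j$ in \eqref{eq:m} is a contraction. We show that it absorbs the second term.

\medskip\noindent\textbf{Step 4: five estimates.}
Let $\mu\le\mu_*$. Since $1.678<\mu_*<1.679$, we have $c\le0.627$. Also $g\le1/e\le0.368$.

\smallskip
\emph{(E1) We have $c\langle y\rangle\le0.18$, and $\langle(y-\eta)_+^2\rangle\le\frac12\langle(y-\eta)_+\rangle$ for every $\eta\ge0$.}

Integration gives $\mu\langle y\rangle=1-1/\Phi(\mu)$, where $\Phi(\mu)=2(e^\mu-1-\mu)/\mu^2$. The function $\Phi$ is convex, with $\Phi(0)=1$ and $\Phi(\mu_*)=2(1+\mu_*)/\mu_*^2\le1.9023$. Hence $\Phi(\mu)\le1+0.538\mu$, and
\[
c\langle y\rangle\le\frac{0.538\mu}{(1+\mu)(1+0.538\mu)}\le\frac{0.538}{(1+\sqrt{0.538})^2}\le0.18 .
\]
The second claim is trivial for $\eta\ge1$, so let $\eta<1$. Since $\kappa$ is convex and $\kappa(1)=0$, the ratio $\kappa(y)/(1-y)$ decreases. The mean of $y-\eta$ under the weight $(y-\eta)\kappa(y)$ on $[\eta,1]$ is therefore at most its mean under the weight $(y-\eta)(1-y)$, which is $(1-\eta)/2$.

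\smallskip
\emph{(E2) We have $\psi_s\le3.6$.}

Clearly $\psi_s\le H(1)$. The conditioned exponential law decreases stochastically in $\mu$, so $H(1)$ increases in $\mu$. At $\mu_*$ we have $\mu/x=1+2\mu_*\le4.358$ and $x\le0.386$, which gives $H(1)\le3.53$.

\smallskip
\emph{(E3) If $|f(y)|\le Ay+By^2$ with $A,B\ge0$, then $|W_\omega f(s)|\le(0.406A+0.246B)s^2$.}

The kernel of $W_\omega$ has modulus at most
\[
c\psi_s+g|1-\psi_s|=cq\psi_s+g+2g(\psi_s-1)_+ .
\]
The function $\psi_s$ is decreasing with average $1$, so $\int_0^s\psi_sy^i\,dy\le s^{i+1}/(i+1)$ for $i=1,2$. Let $[0,vs)$ be the set on which $\psi_s>1$. Then $\int(\psi_s-1)_+=\int(1-\psi_s)_+\le(1-v)s$, and monotonicity gives
\[
\int_0^s(\psi_s-1)_+\,y^i\,dy\le v^i(1-v)\frac{s^{i+1}}{i+1}.
\]
Now use $cq+g=c$, $v(1-v)\le1/4$ and $v^2(1-v)\le4/27$. The resulting coefficients are $(c+g/2)/2\le0.406$ and $(c+8g/27)/3\le0.246$.

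\smallskip
\emph{(E4) For $j\ge1$ we have $0\le\rho_j(s)\le cs$ on $[0,1]$, and}
\[
1.686\,c\,\langle(y-\eta_j)_+^2\rangle\le\alpha_j\le0.18 .
\]

By the recursion for $\rho_j$,
\begin{equation}\label{eq:rho}
cs-\rho_j(s)=\int_0^s(g+cq\psi_s)\tilde\rho_{j-1}\,dy\ge0 .
\end{equation}
Inserting $\tilde\rho_{j-1}(y)\le cy$ gives $\rho_j(s)\ge cs-c^2s^2/2$. Both bounds on $\alpha_j$ now follow from (E1), because $2-c/2\ge1.686$.

\smallskip
\emph{(E5) We have $0\le N\tilde\rho_j(s)\le0.133\,cs^2$.}

The integral in \eqref{eq:rho} is nondecreasing in $s$, because $H$ is increasing. Thus $\tilde\rho_j(y)$ and $cy-\tilde\rho_j(y)$ are both nondecreasing. The function $1-\psi_s$ is increasing with average $0$, so $Nf\ge0$ for every nondecreasing $f$. Hence
\[
0\le N\tilde\rho_j(s)\le cg\Bigl(\frac{s^2}{2}-\int_0^s\psi_sy\,dy\Bigr)\le cg\Bigl(\frac12-\frac1{7.2}\Bigr)s^2\le0.133\,cs^2 .
\]
Here (E2) and \eqref{eq:psi} give $\int_0^s\psi_sy\,dy\ge s^2/7.2$.

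\medskip\noindent\textbf{Step 5: induction.}
We claim that, for $1\le j\le V$ and $0\le s\le1$,
\[
|m_j|\le1,\qquad|r_j(s)|\le c(s+0.54s^2),\qquad|u_j(s)|\le0.23\rho_j(s)+0.301\,cs^2 .
\]
For $j=1$ we have $m_1=1$, $r_1(s)=\rho_1(s)=cs$ and $u_1=0$. Assume the claim for some $j<V$.

The bound on $r_{j+1}$ follows from \eqref{eq:rec2} and (E3), since $0.406+0.246\cdot0.54\le0.54$. By (E1), $|\langle\tilde r_j\rangle|\le0.18(1+0.27)\le0.23$. The bound on $u_{j+1}$ then follows from \eqref{eq:u} and (E3)--(E5), since
\[
0.133+0.406\cdot0.23+0.246\cdot0.301\le0.301 .
\]
Finally, (E4) gives
\[
|\langle\tilde u_j\rangle|\le\Bigl(0.23+\frac{0.301}{1.686}\Bigr)\alpha_j\le0.41\alpha_j\le\tfrac12\alpha_j(1-\alpha_j),
\]
while
\[
|1+\delta\alpha_j|=\bigl\{1-\alpha_j(1-\alpha_j)|\delta|^2\bigr\}^{1/2}\le1-\tfrac12\alpha_j(1-\alpha_j)|\delta|^2 .
\]
By \eqref{eq:m}, $|m_{j+1}|\le1$. This completes the induction, and $|G(\omega)|=|m_V|\le1$. \qed

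\section{Proof of Theorem \ref{thm:main}(a)}\label{app:upper}

\begin{lemma}\label{lem:weights}
Let $0<q<1$, let $Y$ be a bounded nonnegative integer random variable, and define $G$ by \eqref{eq:G}. Then $\sup_y|h_n(y)|\le C(q)\,n^{1/2-\beta(q)}$. If $q\ge1/2$, then $\E h_n(Y)=G(0)$. If $q<1/2$ and $|G|\le1$ on the unit circle, then $|\E h_n(Y)-G(0)|\le n^{-\beta(q)}$.
\end{lemma}

\begin{proof}
The case $q\ge1/2$ is immediate, so let $q<1/2$. The residues of $e^{L(z-1)}z^{-j-1}(z-1)^{-1}$ at $0$ and $1$ add up to $\Pr\{\mathsf{Poi}(L)>j\}$. Closing the contour to the left therefore gives
\[
h_n(y)=\frac1{2\pi i}\int_{\operatorname{Re}z=1/(2q)}\Bigl(1-\frac1{qz}\Bigr)^y\frac{e^{L(z-1)}}{z(z-1)}\,dz .
\]
On this line $|1-1/(qz)|=1$, so $|h_n(y)|\le C(q)e^{L(1/(2q)-1)}=C(q)n^{1/2-\beta(q)}$.

Taking expectations replaces the first factor of the integrand by $G(1-1/z)$. Move the line to $\operatorname{Re}z=1/2$. The pole at $z=1$ contributes $G(0)$. On the new line $|1-1/z|=1$, so the remaining integral has modulus at most
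\[
\frac{e^{-L/2}}{2\pi}\int_{\mathbb R}\frac{dt}{1/4+t^2}=e^{-L/2}=n^{-\beta(q)}.\qedhere
\]
\end{proof}

We use the multivariate Mecke equation \citep[Chapter~4]{lp}. For a Poisson process $\Pi$ of rate $\mu$ on $[0,T]$ and an integrable $F$, it states that
\[
\E\sum_{\mathbf t}F(\mathbf t,\Pi\setminus\mathbf t)=\mu^m\int_{[0,T]^m}\E F(\mathbf t,\Pi)\,d\mathbf t,
\]
where the sum runs over $m$-tuples of distinct points of $\Pi$.

\medskip\noindent\textbf{Bias.}
Condition on $S$. All crossings lie in $[1,T-1]$. For a given frame, each pair $(s_l,t_l)$ of a witness ranges over a triangle of area $1/2$, and each of $t_0$ and $s_d$ ranges over an interval of length $1$. A witness determines its frame. The Mecke equation therefore gives
\[
\E(Z_i\mid S_i=S)=\sum_\sigma\E\,h_n(Y_{\Gamma(\sigma)}),
\]
where $Y_\Gamma$ is the output of the scan on a full Poisson process. By \eqref{eq:frame} and Lemmas~\ref{lem:scan} and~\ref{lem:weights}, this sum equals $\one\{B(S)=w\}$ if $\mu\ge\mu_*$. If $\mu<\mu_*$, it differs from that indicator by at most $b^{d-1}n^{-\beta}$.

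\medskip\noindent\textbf{Variance.}
At most $b(d-1)$ crossings can belong to a frame. Let $N_0$ be the number of fixes within distance $1$ of these crossings or of the endpoints of the day. Given $S$, it is Poisson with mean at most $2\mu(1+b^2)$, and there are at most $N_0^{2d}$ witnesses. Hence $\E Z_i^2\le C\sup_y|h_n(y)|^2\le C'n^{1-2\beta}$, and $\widehat p(w)$ has variance at most $C'n^{-2\beta}$.

\medskip\noindent\textbf{Time use.}
The additional fix, with the factor $1/(\mu T)$, multiplies the conditional mean by $T^{-1}\int_0^T\one\{S(t)=e\}\,dt\le1$. It multiplies the bound on $|Z_i|$ by at most $|\Pi_i\cap[0,T]|/(\mu T)$, whose fourth moment is bounded uniformly in $T\ge1$. The Cauchy--Schwarz inequality completes the proof. \qed

\section{Proofs of Theorem \ref{thm:main}(b) and Theorem \ref{thm:design}(a)}

We use Le Cam's two-point bound. If two laws have targets that differ by $\epsilon$, and the corresponding laws of the data are at total variation distance $t$, then the minimax risk is at least $\epsilon(1-t)/2$. The bound of order $n^{-1/2}$ follows by mixing a trajectory with vector $w^{(k)}$ and a constant trajectory, with weights $1/2\pm1/(8\sqrt n)$. For the other bounds, consider a mixing design with coverage at most $q\in(0,1/2)$.

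\medskip\noindent\textbf{Step 1: skipped stops.}
Let $D\ge3$ and $T=(k+1)D$. For $\mathbf x\in\{0,1\}^k$, define a random trajectory on $\mathcal E_k$ as follows. If $x_i=1$, it passes directly from $\ell_{i-1}$ to $\ell_i$ at time $iD$. If $x_i=0$, it stops in between at $a_i$ during $[iD-U_i,iD-U_i+1)$, where the $U_i$ are independent and uniform on $(0,1)$. Any law $\nu$ for $\mathbf x$ gives a law that satisfies Assumption~\ref{ass} with one leg, and $p(w^{(k)})=\nu(\mathbf 0)$.

Outside the windows $[iD-1,iD+1]$ the labels do not depend on $\mathbf x$, so the data in these windows are sufficient. For the Poisson design the windows are independent given $\mathbf x$, and we take $D=3$. For a general design we choose $D$ last, so large that treating the windows as independent changes the law of the $n$ days by at most $1/10$ in total variation. From now on we treat them as independent.

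Let $P_0$ and $P_1$ be the laws of the data in one window under a stop and under a skip. Let $y_-$ and $y_+$ be the distances from the center to the nearest fix on each side, truncated at $1$. Given the fixes, a stop is missed with probability $\lambda=(y_-+y_+-1)_+$, and the labels are then the same as under a skip. The probability that $\lambda=0$ is the coverage.

For complex $u$ put $P_u=(1-u)P_0+uP_1$. For $0<v<1$, conditioning on the fixes gives
\begin{equation}\label{eq:chi}
\int\frac{|dP_u|^2}{dP_v}=1+\frac{|u-v|^2}{v(1-v)}J(v),\qquad
J(v)=\E\frac{v(1-\lambda)}{\lambda+v(1-\lambda)} .
\end{equation}
We have $J\le1$ and $\limsup_{v\to0}J(v)\le q$. For the Poisson design $\lambda$ has a bounded density on $(0,1)$, so
\begin{equation}\label{eq:J}
J(v)\le q+\sqrt v\,\E\bigl[\lambda^{-1/2}\one\{\lambda>0\}\bigr]\le q+C\sqrt v .
\end{equation}

\medskip\noindent\textbf{Step 2: a signed measure.}
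Let $\nu_u$ be the $k$-fold product of the complex measure with mass $1-u$ at $0$ and mass $u$ at $1$. Let $\K$ be the linear map that sends a measure on $\{0,1\}^k$ to the corresponding measure for one day of data, so that $\K\nu_u=P_u^{\otimes k}$. Take $A\ge2$ and $k\ge A^6$, and define
\[
u(s)=\sin^2\frac{s}{\sqrt k},\qquad\varphi(s)=\frac{e^{-s^2/A^2}}{A\sqrt\pi},\qquad
\Delta_0=\int_{\mathbb R}\nu_{u(s)}\,e^{2iAs}\varphi(s)\,ds .
\]
The measure $\Delta_0$ is real by symmetry, and its total mass is $e^{-A^4}$. The integrand is entire and decays rapidly in horizontal strips. We may therefore replace $s$ by $s+iy$ for any $y>0$. On that line,
\begin{equation}\label{eq:shift}
|e^{2iA(s+iy)}\varphi(s+iy)|=e^{-2Ay+y^2/A^2}\varphi(s),\qquad
|u|+|1-u|=\cosh\frac{2y}{\sqrt k}.
\end{equation}
In particular $\|\nu_u\|_1\le e^{2y^2}$. Taking $y=A/2$ gives
\begin{equation}\label{eq:l1}
\|\Delta_0\|_1\le e^{1/4}e^{-A^2/2}.
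\end{equation}

Expanding $(1-u(s))^k=\cos^{2k}(s/\sqrt k)$ in exponentials gives
\[
\Delta_0(\mathbf 0)=\sum_{j=-k}^k4^{-k}\binom{2k}{k+j}e^{-A^2(A-j/\sqrt k)^2}.
\]
At least $\sqrt k/A$ indices satisfy $|j/\sqrt k-A|\le1/A$. For these, $j\le k/2$, $j^2/k\le A^2+3$ and $j^4/k^3\le4$. Stirling's formula then bounds their binomial weights below by an absolute constant times $k^{-1/2}e^{-A^2}$. All terms are positive, so for an absolute constant $c_0>0$,
\begin{equation}\label{eq:gap}
\Delta_0(\mathbf 0)\ge c_0A^{-1}e^{-A^2}.
\end{equation}

\medskip\noindent\textbf{Step 3: its image in the data.}
Now take $y=A/(2q)$. Write $u=u(s+iy)$ and $v(s)=|u|/\cosh(2y/\sqrt k)\in(0,1)$. By \eqref{eq:shift},
\[
1+\frac{|u-v|^2}{v(1-v)}=\frac{|u|^2}{v}+\frac{|1-u|^2}{1-v}=\cosh^2\frac{2y}{\sqrt k}.
\]
Let $\bar\nu=\int\nu_{v(s)}\varphi(s)\,ds$, which is a probability measure. The Cauchy--Schwarz inequality, \eqref{eq:chi} and \eqref{eq:shift} give
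\[
\int\frac{|d\K\Delta_0|^2}{d\K\bar\nu}\le e^{-4Ay+2y^2/A^2}\int\exp\Bigl\{kJ(v(s))\sinh^2\frac{2y}{\sqrt k}\Bigr\}\varphi(s)\,ds .
\]
As $k\to\infty$ we have $v(s)\to0$. By dominated convergence, the last integral is at most $2e^{4qy^2}$ for all large $k$.

For the Poisson design, $k\ge A^6$ is enough, with a larger constant in place of $2$. Indeed, in that case $k\sinh^2(2y/\sqrt k)\le4y^2+C$ and $v(s)\le C(s^2+A^2)/k$. By \eqref{eq:J}, the exponent is at most $4qy^2+C(1+|s|/A)$, and $\int e^{C|s|/A}\varphi(s)\,ds$ is a finite constant that does not depend on $A$. In both cases,
\begin{equation}\label{eq:data}
\int\frac{|d\K\Delta_0|^2}{d\K\bar\nu}\le C_1e^{-A^2/q},
\end{equation}
where $C_1$ depends only on $q$.

\medskip\noindent\textbf{Step 4: two hypotheses.}
Let $\Delta=\Delta_0-e^{-A^4}\bar\nu$. It has total mass zero, and it satisfies \eqref{eq:data} because centering reduces a second moment. By \eqref{eq:l1}, $\|\Delta\|_1\le M:=3e^{-A^2/2}$. With $\Delta^\pm$ its positive and negative parts, define
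\[
\nu^\pm=\Bigl(1-\frac{\|\Delta\|_1}{2M}\Bigr)\bar\nu+\frac{\Delta^\pm}{M}.
\]
These are probability measures, both at least $\bar\nu/2$, with difference $\Delta/M$. Therefore
\[
\chi^2(\K\nu^+,\K\nu^-)\le2C_1e^{-A^2/q}/M^2\le C_1e^{-A^2(1-q)/q}.
\]

Choose $A^2=\frac{q}{1-q}\log(4C_1n)$, after enlarging $C_1$ so that $A\ge2$ and $e^{-A^4}\le\frac12c_0A^{-1}e^{-A^2}$ for all $n$. The divergence is then at most $1/(4n)$. The total variation distance for $n$ days is at most $\frac12(e^{1/4}-1)^{1/2}<0.3$, and at most $1/2$ after the approximation in Step~1. By \eqref{eq:gap},
\[
\nu^+(\mathbf 0)-\nu^-(\mathbf 0)\ge\frac{c_0}{6A}e^{-A^2/2}\ge\frac{n^{-\beta(q)}}{C\sqrt{\log(2n)}} .
\]
Le Cam's bound completes the proof. For the Poisson design, the only condition on $k$ was $k\ge A^6$, which holds when $k\ge C\log^3(2n)$. \qed

\section{Proofs of Theorem \ref{thm:all} and Proposition \ref{prop:legs}}

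\begin{proof}[Proof of Theorem~\ref{thm:all}]
Let $\bar p(w)$ be the probability that $B(S)$ begins with $w$. To estimate it, cut $w$ into $d\le b+1$ legs, the last of which is the single entity $w_r$. Drop the requirement $S(T)=w_r$, and count no crossing after $\sigma_{d-1}$ as a deviation. The right side of \eqref{eq:frame} is then the indicator that $B(S)$ begins with $w$. Omit $s_d$ from the witnesses, and replace $\mu^{2d}$ by $\mu^{2d-1}$ in \eqref{eq:est}. The proof in Appendix~\ref{app:upper} applies unchanged and gives the same error bound.

Split the days into groups of size $\lceil C\varepsilon^{-1/\beta}\rceil$, so that within a group every estimator has root mean squared error at most $\varepsilon/8$. Take medians over the groups. By the inequalities of Chebyshev and Hoeffding, a median over $m$ groups errs by more than $\varepsilon/4$ with probability at most $e^{-m/8}$.

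Start from the empty vector. Extend each retained vector by one entity in every way that gives an action vector with at most $b$ legs. Retain an extension if its estimate of $\bar p$ is at least $\varepsilon/2$. Estimate $p(w)$ and $p_e(w)$ by their medians for the retained vectors, and by zero for all others.

Let $\mathcal H=\{w:\bar p(w)\ge\varepsilon/4\}$, which is a nonrandom set. It contains at most $4/\varepsilon$ vectors of each length, and lengths are at most $b|\mathcal E|$. Consider the medians for $\bar p$ on the one-step extensions of vectors in $\mathcal H$, and those for $p$ and $p_e$ on $\mathcal H$. There are $O(b|\mathcal E|^2/\varepsilon)$ of them. For the stated $n$, they are all accurate to $\varepsilon/4$ with probability at least $1-\alpha$.

On this event, induction on the length shows that every retained vector lies in $\mathcal H$, and that every vector with $\bar p(w)\ge3\varepsilon/4$ is retained. Any other vector has $p_e(w)\le p(w)\le\bar p(w)<\varepsilon$.
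\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:legs}]
Call the entities $a$ and $\ell$. For $\mathbf x\in\{0,1\}^k$, let the trajectory be in $\ell$ during $[3i-2,3i-1)$ for each $i$ with $x_i=1$, and in $a$ otherwise. Its action vector is determined by $\sum_ix_i$ and has at most $k+1$ legs. The laws $P_0$ and $P_1$ of the data in a block of length $3$ are at total variation distance $1-e^{-\mu}$.

Take $\mathbf x$ uniform on the vectors with even sum, or uniform on those with odd sum. The two laws of a day differ by $2^{1-k}(P_0-P_1)^{\otimes k}$, so their total variation distance is $(1-e^{-\mu})^k$. For the stated $n$, the distance for $n$ days is at most $1/2$. The action vector with $\lfloor k/2\rfloor$ visits to $\ell$ has probability $0$ under one law and $2^{1-k}\binom{k}{\lfloor k/2\rfloor}\ge k^{-1/2}$ under the other. Le Cam's bound gives the result.
\end{proof}

\section{Proof of Theorem \ref{thm:design}(b) and (c)}

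\noindent\textbf{Part (b).}
An active block of length $z$ has at most $z+2$ fixes, so the intensity is at most $q\theta(1/\theta+2)$. Attach the activity mark of each block to its left endpoint. If there is a cut point in $((i-1)D+1,iD-1)$, then the fixes in $[iD-1,iD+1]$ are determined by the marked cut points in $((i-1)D+1,iD+1]$. These intervals are disjoint, and the condition fails for some $i\le k$ with probability at most $ke^{-\theta(D-2)}$. Hence the design is mixing.

We may assume that the blocks and their marks are known. They are independent of $S$, so they can be simulated from their conditional law given the fixes. Every crossing in an active block lies between two fixes at most $1$ apart, and is therefore observed. If the block containing $0$ is active, there is almost surely a fix in $[0,1)$, which reveals $S(0)$. The same holds at $T$.

For a frame $\sigma$, call a block \emph{special} if it contains one of $\sigma_0,\dots,\sigma_d$, and let $J\le d+1$ be the number of special blocks. Let $Y$ be the number of other active blocks that contain a deviation. The statistic
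\[
Z=\sum_\sigma q^{-J}\,\one\{\text{all special blocks are active and free of deviations}\}\,h_n(Y)
\]
can be computed from the data. Given $S$ and the cut points, $Y$ is independent of the marks of the special blocks. It is binomial with success probability $q$ and $V$ trials, where $V$ is the number of nonspecial blocks that contain a deviation. Thus $G(\omega)=\omega^V$. By Lemma~\ref{lem:weights} and \eqref{eq:frame},
\[
|\E Z-p(w)|\le b^{d-1}n^{-\beta(q)},\qquad|Z|\le C(q,b)\,n^{1/2-\beta(q)}.
\]
Averaging over the days proves the claim.

\medskip\noindent\textbf{Part (c).}
If $\mu\ge1$, every visit contains a fix. Let $\mu<1$, choose an integer $m$ with $1+1/m\le1/\mu$, and let $T=m+3$. Put $x_i=1+i$ and $y_i=1+i(m+1)/m$, so that $x_0=y_0$ and $x_{m+1}=y_m$. Define two laws on $\mathcal E_1$, each uniform on $2m$ trajectories from $\ell_0$ to $\ell_1$.
\begin{itemize}
\item Under $P$, the trajectory stops at $a_1$ during $[x_i,x_{i+1})$ for some $0\le i\le m$, or crosses directly at $y_i$ for some $1\le i\le m-1$.
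\item Under $P'$, it stops during $[y_i,y_{i+1})$ for some $0\le i\le m-1$, or crosses directly at $x_i$ for some $1\le i\le m$.
\end{itemize}
The time of leaving $\ell_0$ has the same law under $P$ and $P'$, and so does the time of entering $\ell_1$. Hence $S(t)$ has the same law under both for every $t$.

Condition on the phase and order the labels by $\ell_0<a_1<\ell_1$. The recorded sequence is nondecreasing and contains $a_1$ at most once. Such sequences form a chain in the coordinatewise order, and a law on a chain is determined by its one-dimensional marginals. The data therefore have the same law under $P$ and $P'$. But $p(w^{(1)})$ equals $(m+1)/(2m)$ under $P$ and $1/2$ under $P'$. \qed

\end{document}
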